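# THE RESOLUTION LIMIT OF CONFORMAL CALIBRATION UNDER COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balancing weights can overlook a covariate shift that oscillates faster than their kernel resolves, and the resulting prediction sets undercover. We determine how far any kernel, tuning rule, or algorithm can move this limit. With $n$ observations, a regularized kernel fails within the first $n$ frequencies, whereas exhaustive search resolves $e^{o(n)}$ of them. We show that the limit for polynomial time is $n^{\Theta(\log\log n)}$. The upper bound is unconditional. Nonnegative, response-free weights balance every characteristic function distance on such a band at once, in nearly linear time, for arbitrary source and target laws with bounded density ratio. The lower bound assumes that lattice problems require exponential time. Beyond the limit, every efficient procedure that is accurate without a shift can be driven from coverage $0.90$ to $0.86$, even if it uses responses. We also determine the cost of calibration jointly in the frequency and the accuracy, up to a constant factor in the exponent.

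## 1 INTRODUCTION

A conformal threshold computed in one population may be wrong in another, even when the two share the conditional law of the response. A known density ratio repairs the threshold (Tibshirani et al., 2019). When the ratio is unknown, one can instead weight the calibration sample to resemble unlabeled target covariates (Huang et al., 2007; Laghuvarapu et al., 2026).

Anonymous (2027) measures this resemblance by a characteristic function distance (CFD) and shows that its spectrum matters. In that paper's circular model, the shift and the prediction difficulty oscillate at a common frequency. At frequency $\lceil\log n\rceil$, Matérn balancing attains the nominal coverage $0.90$, while Gaussian balancing converges to $0.86$. Tuning repairs this example experimentally. The paper leaves open how to find a geometry that captures the variation relevant to the score.

We study the strongest form of that question: can one procedure succeed whenever some spectrum would have succeeded? Statistically it can, over exponentially many frequencies. The obstacle is the search. Guarantees based on enumerating kernels or features reach polynomially many frequencies in polynomial time, which suggests that this is the limit. We show that the true limit is superpolynomial, and we locate it.

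Our tools come from learning theory and cryptography. The algorithm adapts the collision method of Blum et al. (2003) and its distribution-free use by Kalai et al. (2008). The lower bound builds on Regev's (2009) reduction from worst-case lattice problems.

There are three contributions. **(i) Weights that balance every spectrum.** We construct response-free weights for a band of $n^{c\log\log n}$ frequencies without enumerating it. They calibrate whenever either the density ratio or the conditional score probabilities have Fourier coefficients in the band with bounded absolute sum. **(ii) A barrier for all efficient procedures.** We reduce worst-case lattice problems to calibration on the circle, for strong and weak shifts alike. **(iii) The resolution limit.** The bounds match. The least cost $T(N,\varepsilon)$ of reaching coverage error $\varepsilon$ at all frequencies up to $N$ satisfies

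$$\log T(N,\varepsilon)\asymp\frac{\log N}{\log\{\log N/\log(1/\varepsilon)\}}.$$

Appendix A discusses earlier work in more detail.

## 2 SETUP AND CALIBRATION TARGET

### 2.1 Covariate shift, coverage error, and cost

Covariates lie in $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Their source and target laws are $P$ and $Q$, and $r=dQ/dP$ is at most a known constant $B\ge1$. For a fixed score $S$, write

$$h_s(x)=\Pr(S\le s\mid X=x),\qquad F_{\rm tar}(s)=Qh_s.$$

We observe $n$ independent source pairs $(X_i,S_i)$ and, independently, $n$ target covariates. For convenience, $n$ is even.

A *procedure* is any randomized algorithm that returns a threshold $\widehat q$. Its *coverage error* at level $\tau$ is $E|F_{\rm tar}(\widehat q)-\tau|$. Its *cost* is the larger of $n$ and its number of bit operations, with the data accessed through binary digits. We suppress negligible rounding errors in real arithmetic. Norms and inner products of functions are those of $L^2(P)$ unless marked otherwise.

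### 2.2 Competing with the best spectrum

Let $\mathrm e(x)=e^{2\pi ix}$ and $\Gamma=\{t\in\mathbb Z^d:\|t\|_\infty\le N\}$. A *spectrum* is an even probability vector $\omega$ on $\Gamma$. For a weight function $w$, put

$$\mathrm{CFD}_\omega^2(wP,Q)=\sum_{t\in\Gamma}\omega_t\,\bigl|P\{(r-w)\mathrm e(t\cdot X)\}\bigr|^2 .$$

The associated transfer norm of a real function $g=\sum_{t\in\Gamma}\widehat g_t\mathrm e(t\cdot x)$ is $\|g\|_\omega^\star=(\sum_t|\widehat g_t|^2/\omega_t)^{1/2}$. Optimizing over spectra gives

$$\Delta(w):=\max_\omega\mathrm{CFD}_\omega(wP,Q)=\max_{t\in\Gamma}\bigl|P\{(r-w)\mathrm e(t\cdot X)\}\bigr|,$$

$$\|g\|_{\mathcal A}:=\min_\omega\|g\|^\star_\omega=\sum_t|\widehat g_t|.$$

The second identity is Cauchy–Schwarz, with equality at $\omega_t\propto|\widehat g_t|$. We have $|\langle r-w,g\rangle|\le\|g\|_{\mathcal A}\Delta(w)$. Define the approximation errors

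$$\varepsilon_h(a)=\sup_s\inf_{\|g\|_{\mathcal A}\le a}\|h_s-g\|,\qquad \varepsilon_r(a)=\inf_{\|g\|_{\mathcal A}\le a}\|r-g\|.$$

If Assumption 1 of Anonymous (2027) holds with constants $(a,\varepsilon)$ for any spectrum on $\Gamma$, then $\varepsilon_h(a)\le\varepsilon$.

### 2.3 The circular shift model

For $t\ne0$ and $A\in[0,1]$, *instance $(t,A)$* has uniform $P$ and

$$r(x)=1+0.8A\cos(2\pi t\cdot x),\qquad S=U+2H,$$

$$H\mid X=x\ \sim\ \mathrm{Bernoulli}\Bigl(\frac{1+A\cos(2\pi t\cdot x)}2\Bigr),$$

where $U$ is independent and uniform on $(0,1)$. Let $\mathcal M_N$ consist of the instances with $d=1$ and $t=K\in\{1,\dots,N\}$. Taking $A=1$ recovers the zero-centered model of Anonymous (2027, Section 4.4). In this model we always use $\tau=0.9$.

The case $A=0$ has no shift, and we write $F_0$ for its score CDF. The target probability of $H=1$ is $1/2+0.2A^2$. Hence $F_{\rm tar}(s)$ is a piecewise linear function of $F_0(s)$ with slopes $1\pm0.4A^2$, and

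$$\bigl|F_{\rm tar}(s)-(0.9-0.04A^2)\bigr|\le1.4\,|F_0(s)-0.9|\qquad\text{for all }s.\tag{1}$$

Two elementary benchmarks frame the problem.

**Proposition 1.** *(i) Fix $J$ spectra on $\mathbb Z$, which may depend on $n$ but not on the data. For each, minimize the squared empirical CFD plus $\lambda_0n\sum_i\pi_i^2$ over a set of probability vectors containing the uniform one. Suppose $\lambda_0\ge\lambda_n$, where $n\lambda_n/\log(2J)\to\infty$. Then, for some $K_n\le Jn$, every rule that selects among these fits has coverage tending to $0.86$ in probability at $(K_n,1)$.*

*(ii) Without a restriction on cost, response-free weights attain coverage error $O(\sqrt{\log(2N)/n})$ uniformly on $\mathcal M_N$.*

## 3 COLLISION BALANCING

### 3.1 A cascade of differences

Suppose a signed observation $(x,y)$, with $|y|\le1$, is correlated with an unknown character $\mathrm e(t\cdot x)$. Subtracting two observations that agree in a block of digits removes that block and at worst squares the correlation. Once every block is removed, the character equals one, whatever $t$ was. The following construction uses this to predict $y$ without identifying $t$.

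Let $q$ be the least power of two with $q\ge2N\sqrt d$, and put

$$D=d\log_2q .$$

List the $D$ bits of an element of $\mathbb Z_q^d$ coordinate by coordinate, least significant first. Given a depth $\ell$, let $G_j$ be the subgroup on which the first $\min(D,j\lceil D/\ell\rceil)$ bits vanish. Then $\mathbb Z_q^d=G_0\supseteq\dots\supseteq G_\ell=\{0\}$, and each index is at most $M=2^{\lceil D/\ell\rceil}$.

The *cascade* draws $u$ uniformly from $[0,1)^d$ and starts from $z_0(x)=\lfloor qx+u\rfloor\bmod q$ and $g_0\equiv1$. At stage $j$ it takes $m$ fresh signed observations. For each coset $C$ of $G_j$ in $G_{j-1}$, it stores the first observation $(x_C,y_C)$ with $z_{j-1}(x_C)\in C$. For every $x$ with $z_{j-1}(x)\in C$, it defines

$$z_j(x)=z_{j-1}(x)-z_{j-1}(x_C),\qquad g_j(x)=g_{j-1}(x)\,y_C\,g_{j-1}(x_C).\tag{2}$$

If no observation falls in $C$, both values are set to zero. The output $g=g_\ell$ is bounded by one and can be evaluated with $\ell$ table lookups.

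### 3.2 Weights and calibration

We use the cascade as an update direction, together with a ridge penalty.

**Algorithm 1** Collision balancing

**Require:** depth $\ell\ge1$, ridge $\lambda\in(0,1/4]$, ratio bound $B$, level $\tau$.

1. Set $R=\lceil\lambda^{-4}\rceil$, $m=\lceil2^\ell M\lambda^{-2}\rceil$, and $v_1\equiv1/B$.
2. For $i=1,\dots,R$, form $\ell m$ signed observations. According to a fair coin, each is an unused target covariate with $y=1/B$, or an unused covariate $x$ from the first source half with $y=-v_i(x)$. Run the cascade to obtain $g^{(i)}$, and set
$$v_{i+1}=\mathrm{clip}_{[0,1]}\Bigl(v_i+\frac{g^{(i)}-\lambda v_i}{2\sqrt R}\Bigr).$$
3. Put $w=(B/R)\sum_{i=1}^Rv_i$. On the second source half, take normalized weights $\pi_j\propto w(X_j)$, or uniform weights if all these values vanish.
4. Return the $\tau$-quantile of $\widehat F_\pi(s)=\sum_j\pi_j\mathbf 1\{S_j\le s\}$.

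## 4 COVERAGE ANALYSIS AND THE RESOLUTION LIMIT

### 4.1 Finite-sample balance and coverage bounds

**Theorem 1.** *Let $P$ and $Q$ be arbitrary with $r\le B$. Suppose $n\ge16\,\ell\,2^{\ell+D/\ell}\lambda^{-6}$, and put $\delta=\lambda^{1/2^\ell}$. Algorithm 1 has cost $n\lambda^{-4}\,\mathrm{poly}(D,\log n)$, and*

$$E\Delta(w)\le4B\delta,\qquad E\|w\|^2\le\|r\|^2+8B^2\lambda.\tag{3}$$

*For every response law and all $a_h,a_r\ge0$,*

$$E\|\widehat F_\pi-F_{\rm tar}\|_\infty\le8Ba_h\delta+2\varepsilon_h(a_h)\Bigl\{\varepsilon_r(a_r)+2\sqrt{B(a_r+B)\delta}\Bigr\}+\frac{12B}{\sqrt n}.\tag{4}$$

*If $F_{\rm tar}$ is continuous, the same bound holds for the coverage error.*

The algorithm does not use $a_h$ or $a_r$, and the two approximation errors enter as a product. Taking $a_r=0$ leaves the bounded shift unrestricted. Taking $a_h=0$ leaves the response law unrestricted. The second part of (3) says that the weights are essentially no more dispersed than the true ratio.

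**Corollary 1.** *Fix $\theta\in(0,1/2)$. If $D\le(1-2\theta)(\log_2n)(\log_2\log n)+O(1)$, then Algorithm 1 can be run at cost $O(n^{1+\theta})$ with $\delta\to0$.*

Periodicity is not essential. For covariates in $[0,1]^d$, rounding real frequencies to the grid $\mathbb Z^d/J$ changes each character by at most $\pi d/J$. After dividing the covariates by $J\ge2$, the theorem applies with band $JN$.

### 4.2 Undercoverage of every efficient procedure

We use either of two customary exponential hardness hypotheses. The first is a worst-case hypothesis. For a lattice $L$ of rank $k$, let $\lambda_k(L)$ be the least radius containing $k$ independent lattice vectors.

**Assumption 1 (shortest independent vectors).** *There are $c_0,C_0>0$ such that, for all large $k$, no quantum circuit of size $2^{c_0k}$ does the following with probability $2/3$ on every integer basis with $k^{C_0}$-bit entries: find $k$ independent lattice vectors of length at most $100k^2\lambda_k(L)$.*

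**Theorem 2.** *Under Assumption 1 there are $c,C>0$ with the following property. Let $C\le\beta\le k$ be integers with $\beta^k\le N$, and put*

$$A_0=(1-3/k)\exp(-101k/\beta^2).$$

*Suppose a procedure has cost at most $2^{ck}$ and coverage error $\varepsilon_0$ under no shift. Then some instance in $\mathcal M_N$ with $A\ge A_0$ satisfies*

$$E\bigl|F_{\rm tar}(\widehat q)-(0.9-0.04A^2)\bigr|\le1.4\,(\varepsilon_0+2^{-ck}).\tag{5}$$

*In particular, its worst-case coverage error on $\mathcal M_N$ is at least $A_0^2/60-2^{-ck}$.*

The value $0.9-0.04A^2$ is the coverage obtained by ignoring the shift. For strong shifts, a classical hypothesis suffices.

**Assumption 2 (learning with errors).** *There are $c_0>0$, moduli $q=q(k)\le k^{O(1)}$, and symmetric laws $\chi$ on the integers in $[-q/k^2,q/k^2]$ with $\chi(\{0\})\le1/2$ for which the following holds. Draw $t\sim\chi^k$ once. For all large $k$, no classical circuit of size $2^{c_0k}$ distinguishes independent samples $(a,\,a\cdot t+\zeta\bmod q)$ from uniform samples with advantage $2^{-c_0k}$. Here $a$ is uniform on $\mathbb Z_q^k$ and $\zeta\sim\chi$.*

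**Theorem 3.** *Under Assumption 2, for each $\kappa\ge1$ there is $C_\kappa$ with the following property. Consider either $d=1$ and $N\ge n^{C_\kappa\log\log n}$, or $d=\lceil C_\kappa\log n\rceil$ and $N\ge(\log n)^{C_\kappa}$. Every sequence of procedures with cost at most $n^\kappa$ and vanishing error under no shift has instances with $t\in\Gamma$ along which $F_{\rm tar}(\widehat q)\to0.86$ in probability.*

The second setting shows that the barrier does not require rapid oscillation. Together with Corollary 1, it makes $\Theta(\log n)$ the critical dimension when $N$ is a sufficiently large fixed power of $\log n$. Enumeration stops at dimension $O(\log n/\log\log n)$.

### 4.3 The resolution limit

**Theorem 4.** *Fix $\kappa\ge2$. The upper bounds below are unconditional and are attained by Algorithm 1. The lower bounds hold under Assumption 1, and the one in part (i) also holds under Assumption 2.*

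*(i) Threshold. For fixed $\theta\in(0,1/2)$ and $N\le n^{(1-2\theta)\log_2\log n}$, the worst-case error on $\mathcal M_N$ tends to zero at cost $O(n^{1+\theta})$. For $N\ge n^{C_\kappa\log\log n}$, procedures with cost at most $n^\kappa$ and vanishing error under no shift have coverage tending to $0.86$ along some instances in $\mathcal M_N$.*

*(ii) Rate. Let $\mathcal E$ be the least worst-case error on $\mathcal M_N$ at cost $n^\kappa$, where $N=n^\gamma$. For all large $n$ and all $\gamma\ge C_\kappa$,*

$$\tfrac1{100}\,n^{-2^{-c_\kappa\gamma}}\le\mathcal E\le40\,n^{-4^{-\gamma}/32}.$$

*(iii) Cost. Let $T(N,\varepsilon)$ be the least cost, over all sample sizes, of worst-case error $\varepsilon$ on $\mathcal M_N$. There is a constant $C$ such that, uniformly over $\varepsilon\le10^{-5}$ and $N\ge\varepsilon^{-C}$,*

$$\log T(N,\varepsilon)\asymp\frac{\log N}{\log\{\log N/\log(1/\varepsilon)\}}.$$

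Thus, at a fixed polynomial budget, the exponent of the best rate decays exponentially in $\gamma$. By Proposition 1(ii), the data themselves support the rate $n^{-1/2+o(1)}$ throughout the range $\gamma=O(\log\log n)$.

## 5 DISCUSSION

The undercoverage found by Anonymous (2027) has different causes at different scales. At low frequencies it reflects the kernel, and tuning can remove it. Beyond the reach of a kernel library it can still be removed, without responses, by collision balancing. Beyond $n^{O(\log\log n)}$ frequencies it persists for every efficient procedure under the stated hypotheses. Access to responses does not change the order of this last exponent.

**Limitations and future work.** The lower bounds are conditional, and constants in the exponents are not determined. The hard instances in Theorem 4(i) have $A\to1$, and we do not prove the same threshold for $A=1$ exactly. The results concern calibration of a fixed score, so they do not rule out deliberately conservative sets. We report no experiments, and a factor $\log\log n$ in an exponent is modest at ordinary sample sizes. The joint trade-off when time greatly exceeds the sample size remains open.

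## REFERENCES

D. Adil and J. Błasiok. Efficient and provable algorithms for covariate shift. arXiv:2502.15372, 2025.

D. Aggarwal et al. Lattice problems beyond polynomial time. *STOC*, 2023.

Anonymous. Distributional balancing weights for conformal calibration under covariate shift. Submission to *ICLR*, 2027.

L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6, 1986.

W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 296, 1993.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 50, 2003.

Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

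J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

E. De Mulder, M. Hutter, M. Marson, and P. Pearson. Using Bleichenbacher's solution to the hidden number problem to attack nonce leaks in 384-bit ECDSA. *CHES*, 2013.

N. Gama, M. Izabachène, P. Nguyen, and X. Xie. Structural lattice reduction: Generalized worst-case to average-case reductions and homomorphic cryptosystems. *EUROCRYPT*, 2016.

P. Gopalan, O. Reingold, V. Sharan, and U. Wieder. Multicalibrated partitions for importance weights. arXiv:2103.05853, 2021.

J. Huang, A. Smola, A. Gretton, K. Borgwardt, and B. Schölkopf. Correcting sample selection bias by unlabeled data. *NeurIPS 19*, 2007.

A. Kalai, Y. Mansour, and E. Verbin. On agnostic boosting and parity learning. *STOC*, 2008.

A. Klivans, S. Patel, K. Stavropoulos, and A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.

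S. Laghuvarapu, R. Deb, and J. Sun. KMM-CP: Practical conformal prediction under covariate shift via selective kernel mean matching. *UAI*, 2026.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 37, 2007.

O. Regev. New lattice-based cryptographic constructions. *J. ACM*, 51, 2004.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56, 2009.

M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

B. Sriperumbudur, K. Fukumizu, A. Gretton, G. Lanckriet, and B. Schölkopf. Kernel choice and classifiability for RKHS embeddings of probability distributions. *NeurIPS*, 2009.

R. Tibshirani, R. Barber, E. Candès, and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

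J. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. *JASA*, 110, 2015.

# Supplement

## A RELATED BALANCING METHODS AND COMPLEXITY RESULTS

**Balancing.** Maximizing a discrepancy over kernels was proposed by Sriperumbudur et al. (2009). The norm $\|\cdot\|_{\mathcal A}$ is the classical Wiener norm, a relative of the spectral norm of Barron (1993). Proposition 1(ii) is coordinatewise balancing in the manner of Zubizarreta (2015). Adil and Błasiok (2025) give efficient algorithms for shifted means in structured models, and Klivans et al. (2026) study the complexity of classification under shift. Gopalan et al. (2021) build importance weights from a learning oracle and note a cryptographic barrier to recovering the true weights. These works do not identify a frequency threshold for calibration.

**Collision algorithms.** The cascade is a form of the Blum–Kalai–Wasserman method. Bleichenbacher's attack uses similar differencing in cyclic groups (De Mulder et al., 2013). The closest predecessor of Theorem 1 is the distribution-free agnostic parity learner of Kalai et al. (2008), which combines collisions with boosting. We carry that strategy to continuous covariates and obtain bounded weights with the guarantees (3) and (4). The descent argument follows Zinkevich (2003).

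**Lattice reductions.** Regev (2004) showed that a wave of unknown frequency on the circle is hard to detect. Later work treats one-dimensional learning with errors (Brakerski et al., 2013), general finite groups (Gama et al., 2016), and periodic functions of Gaussian covariates (Bruna et al., 2021; Song et al., 2021). Theorem 3 is a short reduction in this tradition.

Matching the algorithm at every accuracy requires more. We need cyclic groups of order about $\beta^k$ with amplitude $e^{-O(k/\beta^2)}$, down to constant $\beta$. We are not aware of an earlier reduction in this range. Appendix C obtains it by running Regev's quantum step along a random chain of prime-index sublattices. Aggarwal et al. (2023) study other exponential-time versions of lattice reductions.

## B PROOFS FOR COLLISION BALANCING

### B.1 Correlation retained by the cascade

**Lemma 1.** *Run the cascade on independent draws from any law $\nu$ on $\mathbb T^d\times[-1,1]$. For every $t\in\Gamma$, its output satisfies*

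$$E\,\nu\{yg(x)\}\ge\Bigl(\tfrac12\bigl|\nu\{y\,\mathrm e(t\cdot x)\}\bigr|\Bigr)^{2^\ell}-\frac{2^\ell M}m.$$

*Proof.* Put $\psi_j(x,y)=yg_j(x)\mathrm e(t\cdot z_j(x)/q)$ and $c_j=\nu\psi_j$. Then $|c_j|\le1$. Since $z_\ell=0$, we have $c_\ell=\nu\{yg(x)\}$.

For fixed $x$, the vector $qx+u-\lfloor qx+u\rfloor$ is uniform on $[0,1)^d$. Averaging $\mathrm e(-t\cdot u/q)c_0$ over $u$ therefore gives

$$E|c_0|\ge\bigl|\nu\{y\,\mathrm e(t\cdot x)\}\bigr|\prod_{i=1}^d\frac{\sin(\pi t_i/q)}{\pi t_i/q}.$$

The product is at least $1-\pi^2\|t\|_2^2/(6q^2)\ge1-\pi^2/24>1/2$.

Now condition on the stages before $j$. Let $p_C$ be the $\nu$-probability that $z_{j-1}(x)\in C$, and let $\mu_C$ be the conditional mean of $\psi_{j-1}$ on that event. By (2),

$$c_j=\sum_{C\text{ occupied}}p_C\,\mu_C\,\overline{\psi_{j-1}(x_C,y_C)}.$$

Given that $C$ is occupied, its first observation has law $\nu$ conditioned on $C$. Hence the conditional mean of $c_j$ is real and equals

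$$\sum_Cp_C|\mu_C|^2\{1-(1-p_C)^m\}\ \ge\ |c_{j-1}|^2-\frac Mm .$$

Here we used Jensen's inequality and $p(1-p)^m\le1/m$. Taking expectations,

$$E|c_j|\ge Ec_j\ge(E|c_{j-1}|)^2-M/m.$$

Squaring is increasing and 2-Lipschitz on $[0,1]$, so induction gives $Ec_j\ge(E|c_0|)^{2^j}-(2^j-1)M/m$ for $j\ge1$. Take $j=\ell$. □

### B.2 Proof of Theorem 1

The algorithm uses $R\ell m\le8\ell2^{\ell+D/\ell}\lambda^{-6}\le n/2$ signed observations. Evaluating all the $v_i$ at one point takes $O(R\ell)$ lookups and arithmetic operations. This gives the stated cost.

Write $r'=r/B\in[0,1]$. Clipping does not increase the distance to $r'$, and $|g^{(i)}-\lambda v_i|\le2$. Thus

$$\|v_{i+1}-r'\|^2\le\|v_i-r'\|^2-\frac{\langle r'-v_i,\ g^{(i)}-\lambda v_i\rangle}{\sqrt R}+\frac1R .$$

Summing over $i$ gives

$$\frac1R\sum_{i=1}^R\langle r'-v_i,\ g^{(i)}-\lambda v_i\rangle\le\frac2{\sqrt R}\le2\lambda^2.\tag{6}$$

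Given the earlier rounds, the signed observations in round $i$ are independent with a law $\nu_i$ satisfying $\nu_i\{yf(x)\}=\tfrac12\langle r'-v_i,f\rangle$ for real $f$. Apply Lemma 1 at a frequency attaining $\Delta(v_i')$, where $v_i'=Bv_i$. The conditional mean of $\langle r'-v_i,g^{(i)}\rangle$ is then at least $2\{\Delta(v_i')/(4B)\}^{2^\ell}-2\lambda^2$.

Insert this in (6). Both $v\mapsto\Delta(Bv)^{2^\ell}$ and $v\mapsto\langle v-r',v\rangle$ are convex, so we may pass to the average $w$:

$$2E\Bigl(\frac{\Delta(w)}{4B}\Bigr)^{2^\ell}+\frac{\lambda}{B^2}\,E\langle w-r,w\rangle\le4\lambda^2.\tag{7}$$

Since $(w-r)w\ge-B^2/4$, the first expectation is at most $2\lambda^2+\lambda/8\le\lambda$. Jensen's inequality gives $E\Delta(w)\le4B\delta$. Dropping the first term of (7) instead gives $E\langle w-r,w\rangle\le4B^2\lambda$. The inequality $\|w\|^2-\|r\|^2\le2\langle w-r,w\rangle$ now completes (3).

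Put $V^2=E\|w-r\|^2$. We have $\|w-r\|^2=\langle r-w,r\rangle+\langle w-r,w\rangle$. Approximating $r$ in the second slot of the first inner product yields

$$V^2\le4Ba_r\delta+\varepsilon_r(a_r)V+4B^2\lambda .$$

Because $\lambda\le\delta$, it follows that $V\le\varepsilon_r(a_r)+2\sqrt{B(a_r+B)\delta}$. Approximating $h_s$ in the same way gives

$$E\sup_s|\langle w-r,h_s\rangle|\le4Ba_h\delta+\varepsilon_h(a_h)V.\tag{8}$$

Let $G(s)=(2/n)\sum_jw(X_j)\mathbf 1\{S_j\le s\}$, summed over the second source half. Given $w$, its mean is $F_{\rm tar}(s)+\langle w-r,h_s\rangle$. Symmetrize, order the scores, and apply Doob's $L^2$ inequality to the resulting partial sums. This gives

$$E\|G-E(G\mid w)\|_\infty\le4B/\sqrt{n/2}\le6B/\sqrt n.\tag{9}$$

Normalization changes $G$ by at most $|G(\infty)-1|\le\|G-F_{\rm tar}\|_\infty$, including when $G\equiv0$. Hence $\|\widehat F_\pi-F_{\rm tar}\|_\infty\le2\|G-F_{\rm tar}\|_\infty$, and (4) follows from (8) and (9).

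Finally, $\widehat F_\pi(\widehat q-)\le\tau\le\widehat F_\pi(\widehat q)$. For continuous $F_{\rm tar}$ this implies $|F_{\rm tar}(\widehat q)-\tau|\le\|\widehat F_\pi-F_{\rm tar}\|_\infty$. □

### B.3 Proof of Corollary 1

Take $\ell=\lceil D/\{(1-\theta)\log_2n\}\rceil$ and $\lambda=n^{-\theta/7}$. Then $2^{D/\ell}\le n^{1-\theta}$ and $2^\ell=o(\log n)$. The sample-size condition holds for large $n$, the cost is $O(n^{1+\theta})$, and $\log(1/\delta)=\theta\log n/(7\cdot2^\ell)\to\infty$. □

## C THE WORST-CASE LATTICE REDUCTION

### C.1 Lattice facts

For a full-rank lattice $L\subset\mathbb R^k$, let $L^*$ be its dual and $\lambda_1(L)$ its minimum distance. Norms in this appendix are Euclidean. Put $\rho_s(E)=\sum_{x\in E}e^{-\pi\|x\|^2/s^2}$, and let $\mathcal D_{L,s}$ be the law on $L$ proportional to $\rho_s$. A *decoder of radius $d_0$* returns the closest lattice point to every input within distance $d_0$ of the lattice.

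We use the following published results. The samplers in (L3) and (L4) have total variation error $2^{-\Omega(k)}$, as their proofs establish.

- **(L1)** For every $u$, the points of $L+u$ with norm above $s\sqrt k$ have $\rho_s$-mass at most $2\cdot4^{-k}\rho_s(L)$. Also, $1\le\lambda_1(L^*)\lambda_k(L)\le k$ (Banaszczyk, 1993).
- **(L2)** There is a polynomial-time decoder of radius $4^{-k}\lambda_1(L)$ (Babai, 1986).
- **(L3)** If $s>4^k\lambda_k(L)$, then $\mathcal D_{L,s}$ can be sampled in polynomial time (Regev, 2009, Lemma 3.2).
- **(L4)** Given a decoder for $L^*$ of radius $d_0<\lambda_1(L^*)/2$ as an oracle, a polynomial-time quantum algorithm samples $\mathcal D_{L,\sqrt k/(\sqrt2d_0)}$ (Regev, 2009, Lemma 3.14).
- **(L5)** Let $\varphi(L)\ge\sqrt{2k}/\lambda_1(L^*)$. Polynomially many calls to a sampler for $\mathcal D_{L,\sigma}$ that is valid for $\sigma>\varphi(L)$ yield, with probability $1-o(1)$, $k$ independent lattice vectors of length at most $2\sqrt k\,\varphi(L)$ (Regev, 2009, Lemma 3.17, with Micciancio & Regev, 2007, Lemma 3.2).

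### C.2 From calibration to frequency recovery

Call a random pair $(X,z)\in\mathbb T^d\times\mathbb T$ a *$(t,A)$-signal with error $\epsilon$* if the measures $\Pr(X\in dx)$ and $E[\mathrm e(z);X\in dx]$ have densities uniformly within $\epsilon$ of $1$ and $A\,\mathrm e(t\cdot x)$, respectively.

**Lemma 2.** *Let $t\ne0$. From $9(n+k)$ independent such signals, and without knowing $(t,A)$, one can generate a data set within total variation $O((n+k)\epsilon+2^{-k})$ of instance $(t,A)$.*

*Proof.* For each source pair, keep $X$ and draw $H$ with success probability $\{1+\cos(2\pi z)\}/2$. For the target sample, accept $X$ with probability $\{1+0.8\cos(2\pi z)\}/2$. The joint densities of $X$ and the coin are within $\epsilon$ of $\{1\pm A\cos(2\pi t\cdot x)\}/2$ and $\{1\pm0.8A\cos(2\pi t\cdot x)\}/2$, respectively. Under these ideal laws, accepted points have density $r$. By Hoeffding's inequality, $8(n+k)$ trials give $n$ acceptances except with probability $2^{-k}$. □

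Fix a procedure of cost at most $2^{ck}$, where $c<1/4$ will be chosen later. Put $\eta=2^{-ck}$ and $W=|F_0(\widehat q)-0.9|\in[0,1]$. Write $E_{K,A}$ for expectation at instance $(K,A)$ and $E_0$ for expectation under no shift. We will derive a contradiction from

$$E_{K,A}W\ge E_0W+\eta\qquad\text{for all }1\le K\le\beta^k,\ A\in[A_0,1].\tag{10}$$

Take the constant $C\ge16$ in Theorem 2 large enough that $A_0\ge\eta$. We repeatedly use that $k\ge C$ is large.

**Lemma 3.** *Assume (10). Given $(K,A)$-signals with error $2^{-k}$, for $(K,A)$ in the range of (10), one can find $K$ with failure probability $2^{-m}$ using $\mathrm{poly}(k,m)\eta^{-2}$ runs of the procedure.*

*Proof.* Suppose $K_j=K\bmod2^j$ is known. For each signal, draw a fair bit $\iota$ and replace $(X,z)$ by

$$\bigl(X+\iota2^{-j-1},\ z+K_j\iota2^{-j-1}\bigr).$$

This preserves the error bound and multiplies the amplitude by $\{1+\mathrm e((K_j-K)2^{-j-1})\}/2$. The multiplier is one if the next bit of $K$ is zero, and zero otherwise.

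By Lemma 2, the mean of $W$ on the generated data is therefore within $\eta/8$ of $E_{K,A}W$ in the first case and of $E_0W$ in the second. We can estimate $E_0W$ by simulation. Averaging independent runs then identifies the bit, by (10) and Hoeffding's inequality. There are $O(k\log k)$ bits. □

Only polynomially many digits of each signal need to be computed. The ideal densities are $O(\beta^k)$-Lipschitz, so later digits of $X$ can be filled in uniformly, at a total variation cost of $2^{-k}$ per observation.

### C.3 Decoding across a cyclic quotient

Fix a prime $p\in[\beta^k,2\beta^k]$. We use the Fejér density on $\mathbb T$,

$$\Phi_J(x)=\sum_{|j|<J}\phi_j\,\mathrm e(jx),\qquad\phi_j=1-|j|/J.$$

It can be sampled efficiently by rejection, because on $[-1/2,1/2]$ it is dominated by $\min\{J,1/(4Jx^2)\}$, whose integral is at most two.

**Lemma 4.** *Assume (10). Let $\Lambda'=\Lambda+\mathbb Zu$ contain $\Lambda$ with index $p$, and suppose $\lambda_1(\Lambda')\ge3\sqrt k/s$. Let*

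$$y\in Ku+\Lambda+\zeta,\qquad\|\zeta\|\le\frac{\sqrt{32k}}{\beta s}.$$

*Given $y$ and independent samples from $\mathcal D_{\Lambda^*,s}$, one can find $K\bmod p$ with failure probability $2^{-m}$. The time and the number of samples are at most $2^{O(ck)}\mathrm{poly}(k,m)$.*

*Proof.* For $v\sim\mathcal D_{\Lambda^*,s}$, Poisson summation gives

$$f(x):=E\,\mathrm e(v\cdot x)=\frac{\rho_{1/s}(\Lambda+x)}{\rho_{1/s}(\Lambda)}\in(0,1].$$

Pairing opposite points of $\Lambda$ shows that

$$f(y-Ku)=f(\zeta)\ge e^{-\pi s^2\|\zeta\|^2}\ge e^{-101k/\beta^2}.\tag{11}$$

Every nonzero point of $\Lambda'$, and every point of $\Lambda'+\zeta$ other than $\zeta$, has norm above $\sqrt k/s$. By (L1), $\rho_{1/s}(\Lambda')\le2$, and each of these two sets has $\rho_{1/s}$-mass at most $4^{1-k}\le2^{-k}$. Summing over residues modulo $p$ gives

$$\sum_{j\not\equiv0}f(ju)\le2^{-k},\qquad\sum_{j\not\equiv K}f(y-ju)\le2^{-k}.\tag{12}$$

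First suppose $1\le K\le N_0:=\lceil p/k\rceil$, and note that $N_0\le\beta^k$. Take $J=(p+1)/2$, draw $\xi\sim\Phi_J$, and put $X=v\cdot u+\xi$ and $z=v\cdot y$ modulo one. The two densities in the definition of a signal are

$$\sum_{|j|<J}\phi_jf(ju)\,\mathrm e(jx)\qquad\text{and}\qquad\sum_{|j|<J}\phi_jf(y-ju)\,\mathrm e(jx).$$

The indices $|j|<J$ form a complete residue system modulo $p$. By (12), $(X,z)$ is a $(K,A)$-signal with error $2^{-k}$ and $A=\phi_Kf(\zeta)$. Since $\phi_K\ge1-3/k$, (11) gives $A\in[A_0,1]$. Lemma 3 finds $K$.

In general, apply this method to $y-iN_0u$ for $0\le i<k$. At least one of these inputs has its residue in $[1,N_0]$, so we obtain $k$ candidates that include $K$. For each candidate $j$, estimate $f(y-ju)$ by a fresh sample mean. Its value is at least $A_0\ge\eta$ for the correct residue and at most $2^{-k}$ for any other. Hence $\mathrm{poly}(k,m)\eta^{-2}$ samples identify the correct one. □

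### C.4 Proof of Theorem 2

Assume (10), and let $L$ be an input lattice. Put $\mu=\lambda_1(L^*)$ and $b=p^{1/k}\in[\beta,2k]$.

**A chain with cyclic quotients.** Choose a uniformly random basis of $L^*/pL^*\cong\mathbb F_p^k$, with representatives $w_1,\dots,w_k\in L^*$. Define

$$\Lambda_i=L^*+\mathbb Z\,\frac{w_1}p+\dots+\mathbb Z\,\frac{w_i}p .$$

Then $\Lambda_0=L^*$, $\Lambda_k=L^*/p$, and each step has index $p$. We claim that, with probability at least $1-k2^{-k}$,

$$\lambda_1(\Lambda_i)\ge\mu b^{-i}/6\qquad(1\le i\le k).\tag{13}$$

A vector violating (13) has the form $x/p$, where $x\in L^*\setminus pL^*$ and $\|x\|<R_i:=p\mu b^{-i}/6$. No such $x$ exists if $R_i\le\mu$. Otherwise, a packing argument bounds their number by $(3R_i/\mu)^k=2^{-k}p^{k-i}$. Each reduces into the span of $w_1,\dots,w_i$ with probability $(p^i-1)/(p^k-1)\le p^{i-k}$. A union bound proves the claim.

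**Widths and radii.** Let $\sigma>\varphi(L):=18\sqrt k\,b/\mu$, and set

$$s_i=\sigma\,8^{k-i}b^i,\qquad d_i=\frac{\sqrt k}{\sqrt2\,s_i}.$$

On the event (13), for $0\le i<k$,

$$\lambda_1(\Lambda_{i+1})\ge\frac{3\sqrt k}{s_i},\qquad d_{i+1}=\frac{\sqrt{32k}}{b\,s_i}\le d_i<\frac{\lambda_1(\Lambda_{i+1})}2.\tag{14}$$

**Induction.** For each $i$ we construct a decoder for $\Lambda_i$ of radius $d_i$, together with a list of samples from $\mathcal D_{\Lambda_i^*,s_i}$. For $i=0$ we have $d_0\le8^{-k}\mu$ and $s_0>4^kk/\mu\ge4^k\lambda_k(L)$, so (L2) and (L3) apply.

Suppose stage $i$ is complete, and let $y$ lie within $d_{i+1}$ of $\Lambda_{i+1}$. By (14), Lemma 4 applies with $\Lambda=\Lambda_i$, $u=w_{i+1}/p$, and $s=s_i$. It returns $K$ such that $y-Ku$ lies within $d_{i+1}\le d_i$ of $\Lambda_i$. One call to the previous decoder, followed by adding $Ku$, gives the closest point of $\Lambda_{i+1}$. Then (L4) supplies samples from $\mathcal D_{\Lambda_{i+1}^*,s_{i+1}}$.

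At the last stage, $\Lambda_k^*=pL$ and $s_k=p\sigma$. Dividing the samples by $p$ gives $\mathcal D_{L,\sigma}$.

**Errors and running time.** The oracle in (L4) must be a fixed function. Its queries have a polynomial number of bits, say $m_0$. Use Lemma 4 with $m=m_0+2k$, and fix all sample lists and random coins. For a given query, the correct inputs to the lower stages are determined. With exactly Gaussian lists, a union bound therefore shows that all decoders are correct on all valid queries, except with probability $2^{-\Omega(k)}$.

Each decoder makes only one recursive call, so its time is $2^{O(ck)}\mathrm{poly}(k)$. The lists have total length of the same order, and so does the time to generate them. Each generated sample has total variation error $2^{-\Omega(k)}$, with an absolute implied constant. If $c$ is small, the lists can thus be coupled to exact lists, stage by stage, except with probability $2^{-\Omega(k)}$.

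**Conclusion.** By (L5) and (L1), we obtain $k$ independent vectors of length at most

$$2\sqrt k\,\varphi(L)=36kb/\mu\le72k^2\lambda_k(L).$$

The circuit has size $2^{O(ck)}\mathrm{poly}(k)$, which contradicts Assumption 1 for small $c$ and large $k$.

Thus (10) fails at some $(K,A)$. Since $E_0W=\varepsilon_0$, inequality (1) gives (5). If $\varepsilon$ is the worst-case error, then $\varepsilon_0\le\varepsilon$, and the triangle inequality gives $0.04A_0^2\le\varepsilon+1.4(\varepsilon+\eta)$. Hence $\varepsilon\ge A_0^2/60-\eta$. □

## D PROOF OF THEOREM 3

Take $k=\lceil C'\kappa\log n\rceil$ with $C'$ large, and let $q$ be the modulus in Assumption 2. Write $\Phi=\Phi_J$ with $J=\lfloor q/2\rfloor$. For integers $|j|<J$, orthogonality gives

$$\frac1q\sum_{a\in\mathbb Z_q}\mathrm e(ja/q)\,\Phi(x-a/q)=\phi_j\,\mathrm e(jx).\tag{15}$$

Given a sample $(a,a')$, put $z=a'/q$.

**The torus.** Draw $X_j=a_j/q+\xi_j$ for $j\le k$, with independent $\xi_j\sim\Phi$, and fill any further coordinates uniformly. If $a'=a\cdot t+\zeta$, then (15) shows that $(X,z)$ is an exact $(t,A)$-signal, where

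$$A=E\cos(2\pi\zeta/q)\prod_{j=1}^k\phi_{t_j}=1-O(1/k).$$

Here $\|t\|_\infty\le q=(\log n)^{O(1)}$.

**The circle.** Draw $x_k$ with density $\Phi(\cdot-a_k/q)$. For $j=k-1,\dots,1$, choose $x_j$ among the $q$ solutions of $qx_j=x_{j+1}$ in $\mathbb T$, with probabilities $\Phi(x_j-a_j/q)/q$. These probabilities sum to one by (15). The resulting $X=x_1$ has conditional density

$$\prod_{j=1}^k\Phi(q^{j-1}x-a_j/q).$$

Applying (15) to each factor shows that $(X,z)$ is an exact $(K,A)$-signal with the same $A$ and with $K=\sum_jt_jq^{j-1}$. If $t\neq0$, then $1\le|K|\le q^k=n^{O(\kappa\log\log n)}$. The sign of $K$ does not affect the instance.

**The distinguisher.** In either construction, uniform samples give an exact signal of amplitude zero. Generate data by Lemma 2, run the procedure, and output one with probability $W$. For large $C'$, this circuit has size below $2^{c_0k}$. Since $\Pr(t=0)\le2^{-k}$, Assumption 2 implies that some nonzero $t$ gives an instance with $EW\le E_0W+o(1)=o(1)$. Now apply (1) with $A\to1$. □

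## E THE RESOLUTION LIMIT AND THE BENCHMARKS

### E.1 Proof of Theorem 4

On $\mathcal M_N$ we may take $B=1.8$, and $D\le\log_2N+2$. Each $h_s$ is an affine function of $\cos(2\pi Kx)$ with values in $[0,1]$, so $\|h_s\|_{\mathcal A}\le1$. The sample-size condition in Theorem 1 implies $n^{-1/2}\le\delta$. Hence Algorithm 1 has

$$\text{worst-case coverage error}\le36\,\delta.\tag{16}$$

**Part (i).** The upper bound follows from Corollary 1 and (16). For the lower bound, take $\beta=k=\lceil(\kappa/c)\log_2n\rceil$ in Theorem 2. Then $\beta^k=n^{O(\log\log n)}$ and $A_0\to1$, so (5) gives the claim. Under Assumption 2, use Theorem 3.

**Part (ii).** Take $\ell=\lceil2\gamma\rceil$ and $\lambda=n^{-1/16}$. If $2^\ell>\log n$, the asserted upper bound exceeds one. Otherwise, the sample-size condition holds for large $n$, because $2^{D/\ell}\le4\sqrt n$. The cost is $n^{5/4+o(1)}$ and $\delta\le n^{-4^{-\gamma}/32}$, so (16) applies.

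For the lower bound, keep $k$ as in part (i) and take $\beta=\min\{k,\lfloor N^{1/k}\rfloor\}$. If $\beta=k$, then $A_0\to1$. Otherwise $\beta\ge2^{c\gamma/(2\kappa)-1}$. For $\gamma\ge C_\kappa$, this gives $\beta\ge C$ and

$$202k/\beta^2\le2^{-c_\kappa\gamma}\log n\le\tfrac12\log n,\qquad c_\kappa=c/(2\kappa).$$

In both cases $A_0^2\ge(1-o(1))\,n^{-2^{-c_\kappa\gamma}}$. Since $2^{-ck}\le1/n$, Theorem 2 gives the claim.

**Part (iii).** Put $m=\log N/\log(1/\varepsilon)$, which is at least the large constant in the statement. For the upper bound, take $\ell=\lfloor\tfrac12\log_2m\rfloor$, $\lambda=(\varepsilon/36)^{2^\ell}$, and the least even $n$ allowed by Theorem 1. By (16), the error is at most $\varepsilon$. The logarithm of the cost is

$$O\Bigl(\frac{\log N}{\ell}+2^\ell\log\frac1\varepsilon+\log\log N\Bigr)=O\Bigl(\frac{\log N}{\log m}\Bigr),$$

because $2^\ell\log(1/\varepsilon)\le(\log N)/\sqrt m$ and $m\le\log N$.

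For the lower bound, take $\beta=\lceil\sqrt m\rceil$ and $k=\lfloor\log N/\log\beta\rfloor$. For large $m$, the conditions of Theorem 2 hold, $2^{-ck}\le\varepsilon$, and

$$\frac{202k}{\beta^2}\le\frac{202\log(1/\varepsilon)}{\log\beta}\le\frac12\log\frac1\varepsilon .$$

Thus $A_0^2\ge\sqrt\varepsilon/2$. Every procedure of cost at most $2^{ck}$ has worst-case error at least $\sqrt\varepsilon/120-\varepsilon$, which exceeds $\varepsilon$ when $\varepsilon\le10^{-5}$. Hence $T(N,\varepsilon)>2^{ck}$, and $k\asymp\log N/\log m$. □

### E.2 Proof of Proposition 1

(i) We add a counting step to the argument of Anonymous (2027, Proposition 3). Each spectrum gives mass at least $1/n$ to at most $n/2$ positive frequencies. Some $K_n\le Jn$ therefore has mass below $1/n$ in all $J$ spectra. At $(K_n,1)$, every squared population CFD is at most $1/n$.

By the concentration bound in Lemma 2 of that paper and a union bound, the squared empirical CFDs at the uniform weights $\pi^0$ are $O_p(\log(2J)/n)$, uniformly over the library. Comparing objective values gives

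$$\|\widehat\pi-\pi^0\|_1^2\le n\sum_i\widehat\pi_i^2-1=O_p\Bigl(\frac{\log(2J)}{n\lambda_n}\Bigr)=o_p(1)$$

for all fits simultaneously. The source score CDF is $F_0$, so $F_0(\widehat q)\to0.9$ in probability under any selection rule. Inequality (1) gives the limit $0.86$.

(ii) Let $Z_1,\dots,Z_n$ be the target covariates. Choose $w\in[0,1.8]^n$ to minimize

$$\max_{|t|\le N}\Bigl|\frac1n\sum_iw_i\,\mathrm e(tX_i)-\frac1n\sum_i\mathrm e(tZ_i)\Bigr|.$$

The choice $w_i=r(X_i)$ is feasible. By Hoeffding's inequality and a union bound, the expected minimum is $O(\sqrt{\log(2N)/n})$. The same bound holds for the largest sampling error among the target coefficients. Since $\|h_s\|_{\mathcal A}\le1$, it also bounds $E\sup_s|n^{-1}\sum_iw_ih_s(X_i)-F_{\rm tar}(s)|$. Conditional on the covariates, the argument for (9) adds $O(n^{-1/2})$. Normalize and take the quantile as in Appendix B.2. □
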